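# The Graph Is Paid for Once: Minimax Regret of Non-stationary Delayed Causal Bandits with Hidden Confounders and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inputs of a causal system often change while its causal relations persist. A decision maker would like to learn the relations once and reuse them after every change. We show that this is possible and determine its cost. The environment is a noisy linear structural equation model with $N$ nodes, each offering $K$ mechanisms. The graph is unknown and may contain cycles and hidden confounders. Each mechanism has at most $d$ parents among $p$ candidates. The exogenous inputs are unobserved, their means change at $\Upsilon$ unknown times, and feedback is delayed. If the total causal effects are bounded by $W$, our policy has dynamic regret $\tilde O\big(W\sqrt{NK(pd+\Upsilon)T}\big)$ over $T$ rounds, plus an additive delay term. It needs neither $\Upsilon$ nor any identifiability condition. A lower bound matches this rate up to logarithmic factors, even on acyclic, unconfounded graphs. Thus the cost $pd$ of the graph is added to the number of changes, whereas restarting a stationary algorithm multiplies the two.

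## I. Introduction

An authority that manages an epidemic acts on a network of regions. The case count of a region depends on local conditions and on the counts elsewhere. Local conditions change abruptly, while the pattern of travel between regions is comparatively stable. Travel creates feedback loops, unrecorded factors such as weather affect many regions at once, and test results arrive late.

Ghoorchian and Maghsudi [1] model such problems by a bandit with a fixed Structural Equation Model (SEM), changing inputs, and delayed feedback. Their premise is that learning the stable relations helps the agent to follow the changes. In their model, however, the SEM is error-free, the inputs are observed, and the graph is acyclic with a known ordering. The graph is therefore identified exactly from $N$ observations. They allow cycles only in an experiment, and they name confounding as their first open direction.

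We ask whether the premise holds when the graph is hard to learn. In our model the SEM is noisy, the inputs are hidden, and cycles and confounders are allowed. The agent chooses from an arbitrary finite family of hard and soft interventions. Regression is then biased, and the graph need not be identifiable. Moreover, an undetected change of an input can look like evidence about an edge, and so can corrupt the knowledge that the agent wants to keep.

We prove that the premise holds. For bounded edge weights and up to logarithmic factors, the minimax regret is

$$
\underbrace{W\sqrt{NKpd\,T}}_{\text{learning the graph}}\;+\;\underbrace{W\sqrt{NK\,\Upsilon\,T}}_{\text{following the changes}} ,
$$

and delay adds a term that depends on $T$ only logarithmically. The first term is the minimax regret of the stationary problem. The second is that of a switching bandit with $NK$ unrelated arms. Our policy learns edges only from randomized comparisons, which stay valid however the inputs change. It learns the inputs from stored reference measurements, which it discards when it detects a change.

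### A. Related Works

Semi-bandits with causally related rewards were introduced in [2]. They were extended to changing inputs and delay in [1], and to changing graphs in [3]. These works observe the exogenous inputs of the selected arms.

Causal bandits originate in [4]. For linear SEMs with soft interventions, Varici et al. [5] assume a known acyclic graph, and [6] adds a budget of deviations from a nominal model. The closest work on unknown graphs is by Yan and Tajer [7]. They obtain regret $\tilde O((cd)^{L-1/2}\sqrt T)$ at depth $L$, plus the cost of a structure-learning phase. They assume stationarity, acyclicity, independent noise, and a minimum effect of each intervention on each descendant. Their normalization differs from ours, and neither bound implies the other. For stationary binary linear models with an unknown graph, Feng et al. [8] obtain $\tilde O(\sqrt T)$ regret with a gap assumption on the weights and $\tilde O(T^{2/3})$ without one.

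An unknown number of changes can be handled by replays of random length [9], [10], and our change detector follows that idea. The reduction of Wei and Luo [11] turns an optimistic algorithm with regret $C\sqrt T$ into one with dynamic regret $\tilde O(C\sqrt{(\Upsilon+1)T})$. Even with an optimal stationary algorithm, this guarantee is of order $W\sqrt{NKpd(\Upsilon+1)T}$ in our problem. Delay is additive in stationary stochastic bandits [12], and [13] treats delay and change together by means of intermediate observations.

We use several other known ideas. Interventions give linear constraints on cyclic models with latent variables [14]. Optimistic elimination with a volumetric count appears in [15], [16]. Our random comparison lengths are a form of Levin's work investment strategy [17]. Our lower bound starts from the block construction for sparse linear bandits [18, Ch. 24]. Placing many such bandits side by side is not enough by itself, because estimating an optimal value can be cheaper than finding an optimal action [19], [20]. We exclude this shortcut by a covering argument in the style of [21].

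Section II states the problem, Section III the policy, and Section IV the bounds. Section V concludes, and the Appendix contains the proofs.

## II. Problem Formulation

There are $N$ nodes. Node $i$ has $K$ *mechanisms* $g=(i,k)$, $k\in[K]$, and we write $M=NK$. Mechanism $g$ has an unknown, fixed row of edge weights $\mathbf a_g^*\in\mathbb R^N$ and an unknown input mean $\boldsymbol\beta_t[g]$ in round $t$.

A *decision vector* $\mathbf x$ treats each node $i$ in one of two ways. It either *pins* the node to a known value $u_{\mathbf x}[i]\in[-1,1]$, or leaves it *free* and selects one of its mechanisms. In the second case we say that $\mathbf x$ *uses* that mechanism. The agent is given a finite set $\mathcal X$ of decision vectors.

Under $\mathbf x_t$, the output $\mathbf y_t\in\mathbb R^N$ takes the pinned values and satisfies

$$
\mathbf y_t[i]=\mathbf a_g^{*\top}\mathbf y_t+\boldsymbol\beta_t[g]+\mathbf e_t[i]\qquad\text{for each } g=(i,k)\text{ used by }\mathbf x_t. \tag{1}
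$$

The noise $\mathbf e_t$ has conditional mean zero. Its law may depend on $\mathbf x_t$ and on earlier decisions and outputs. Its coordinates may be arbitrarily dependent, which models hidden confounders. A shift in the mean of a confounder is a change of $\boldsymbol\beta_t$.

For a collection of rows $\mathbf A=(\mathbf a_g)$, let $\mathbf A_{\mathbf x}$ be the matrix of the rows used by $\mathbf x$, with zero rows at pinned nodes. We assume that $\mathbf I-\mathbf A^*_{\mathbf x}$ is invertible for all $\mathbf x\in\mathcal X$. Let $\mathbf m_t(\mathbf x)$ be the mean output, that is, the solution of (1) with zero noise. The payoff is $\mathbf c^\top\mathbf y_t$ for a known vector $\mathbf c$.

The agent knows the sets and constants in the following assumptions.

* **(A1)** Node $i$ has a set $\mathcal P_i\subseteq[N]\setminus\{i\}$ of at most $p$ candidate parents. For $g=(i,k)$, the row $\mathbf a_g^*$ lies in the set $\mathcal A_g^0$ of vectors supported on $\mathcal P_i$ with at most $d$ nonzero entries and $\ell_1$-norm at most $B$. Here $1\le d\le p\le N-1$.
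* **(A2)** We have $\|\mathbf m_t(\mathbf x)\|_\infty\le1$ for all $t$ and $\mathbf x$. Given the past and $\mathbf x_t$, each coordinate of $\mathbf y_t-\mathbf m_t(\mathbf x_t)$ is $1$-sub-Gaussian.
* **(A3)** For all $\mathbf x\in\mathcal X$, the total effects $\mathbf w_{\mathbf x}^\top=\mathbf c^\top(\mathbf I-\mathbf A^*_{\mathbf x})^{-1}$ satisfy $\sum_{i\text{ free}}|\mathbf w_{\mathbf x}[i]|\le W$.

The case $p=N-1$ is a completely unknown graph, and $p=d$ is a known graph with unknown weights. Assumption (A2) holds whenever the outputs lie in $[-1,1]^N$. After rescaling, the model of [1] is the case $K=2$, $\mathbf c=\mathbf 1$, in which the two mechanisms of a node share their row and one of them has zero input.

**Game Protocol:** The sequence $\boldsymbol\beta_1,\dots,\boldsymbol\beta_T$ is fixed in advance, with $T\ge2$ known. In round $t$ the agent selects $\mathbf x_t\in\mathcal X$. It observes $\mathbf y_t$, and nothing else, at the end of round $t+D$. The number $\Upsilon$ of rounds with $\boldsymbol\beta_t\ne\boldsymbol\beta_{t-1}$ is unknown. A *segment* is a maximal interval on which $\boldsymbol\beta_t$ is constant.

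**Expected Regret:** Let $\mu_t(\mathbf x)=\mathbf c^\top\mathbf m_t(\mathbf x)$ and $\mu_t^*=\max_{\mathbf x\in\mathcal X}\mu_t(\mathbf x)$. We define

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\big[\mu_t^*-\mu_t(\mathbf x_t)\big],\qquad \Delta_{\max}=\max_{t,\mathbf x}\big[\mu_t^*-\mu_t(\mathbf x)\big].
$$

## III. Decision-Making Strategy

Our policy, Anchor-SEM, has three components: graph learning, decision vector selection, and change detection. All three rest on one invariance. For $g=(i,k)$ and $\mathbf a\in\mathcal A_g^0$, define the *residual*

$$
\rho_g(\mathbf a,\mathbf y)=\frac{\mathbf y[i]-\mathbf a^\top\mathbf y}{1+B}.
$$

It is linear in $\mathbf y$, and $|\rho_g(\mathbf a,\mathbf y)|\le\|\mathbf y\|_\infty$. Taking means in (1) gives

$$
\rho_g\big(\mathbf a_g^*,\,\mathbf m_t(\mathbf x)-\mathbf m_t(\mathbf x')\big)=0\qquad\text{whenever }\mathbf x\text{ and }\mathbf x'\text{ both use }g. \tag{2}
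$$

The parameters of the policy are

$$
\iota=\lceil4\log(8NT^4)\rceil,\quad \epsilon_j=2^{-j},\quad n_j=\iota4^j,\quad \Lambda=\lceil\log_4T\rceil,\quad H=M\Lambda,
$$

$$
J=\lceil6p\log(1+2T)\rceil,\qquad \kappa=128\big\lceil\log(MT)+d\log\big(p(1+4T)\big)\big\rceil .
$$

Let $Z_{\max}\in\{1,2,4,\dots\}$ be the smallest value with $\kappa Z_{\max}\ge16J$. Note that $\sqrt{\iota/n_j}=\epsilon_j$.

A *record* $R$ consists of a decision vector $\mathbf x_R$, an estimate $\hat{\mathbf m}_R\in[-1,1]^N$ of its mean output, and a *level* $j_R\in\{0,\dots,\Lambda\}$. To *replay* $R$ is to play $\mathbf x_R$ and attribute the feedback to $R$. A *run* of $R$ is a set of its replays that are consecutive in the list of all its replays.

There are $H$ *slots* $(g,j)$ with $1\le j\le\Lambda$, all initially empty. Slot $(g,j)$ can hold one level-$j$ record whose decision vector uses $g$. Such a record is an *anchor* of $g$. We write $j(g)$ and $\hat{\mathbf m}_g$ for the level and estimate of the highest-level anchor of $g$. If $g$ has no anchor, then $j(g)=0$ and $\hat{\mathbf m}_g=\mathbf 0$.

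### A. Online Graph Learning under Changing Inputs

The policy keeps a set $\mathcal A_g$ of surviving rows for each mechanism, initially $\mathcal A_g^0$. These sets are never reset.

A level-$j$ *audit* of $g$ compares two records $R,R'$ whose decision vectors use $g$.

1. Draw $Z\in\{1,2,4,\dots,Z_{\max}\}$ with $\mathbb P(Z\ge z)=1/z$ for each $z$ in this set. Put $n=\kappa Zn_j$.
2. In each of $n$ rounds, draw a uniform sign $s_t$. Replay $R$ if $s_t=1$ and $R'$ otherwise.
3. When the feedback has arrived, delete from $\mathcal A_g$ every row $\mathbf a$ with $|S(\mathbf a)|>\sqrt{\iota/n}$, where
$$
S(\mathbf a)=\frac1n\sum_t s_t\,\rho_g(\mathbf a,\mathbf y_t). \tag{3}
$$

By (2), each term of $S(\mathbf a_g^*)$ has conditional mean zero, even if the inputs change during the audit.

The random length is what exploits sparsity. We must remove rows that are wrong by only $\epsilon_j/\sqrt p$ in each of $p$ audits. Running every audit at that accuracy would give $p^2$ in place of $pd$ in the regret. Occasional long audits remove such rows, while $\mathbb E Z$ is only logarithmic.

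### B. Adaptive Decision Vector Selection

A triple $(\mathbf x,\mathbf A,\mathbf w)$ is *feasible* if $\mathbf x\in\mathcal X$, each $\mathbf a_g\in\mathcal A_g$, $\mathbf w^\top(\mathbf I-\mathbf A_{\mathbf x})=\mathbf c^\top$, and $\sum_{i\text{ free}}|\mathbf w[i]|\le W$. Its index is

$$
U(\mathbf x,\mathbf A,\mathbf w)=\sum_{i\text{ pinned}}\mathbf w[i]u_{\mathbf x}[i]+(1+B)\sum_{i\text{ free}}\Big(\mathbf w[i]\rho_g(\mathbf a_g,\hat{\mathbf m}_g)+3|\mathbf w[i]|\epsilon_{j(g)}\Big), \tag{4}
$$

where $g$ is the mechanism that $\mathbf x$ uses at $i$. The feasible set is compact.

An *episode* starts by selecting a feasible triple of maximum index and creating a level-$0$ record for $\mathbf x$ with estimate $\mathbf 0$. It then repeats the following steps for $j=1,2,\dots$.

1. Replay the episode's level-$(j-1)$ record $n_j$ times. We call these rounds a *batch*. When the feedback has arrived, let $\hat{\mathbf m}$ be its average, clipped to $[-1,1]^N$. Create the record $R=(\mathbf x,\hat{\mathbf m},j)$.
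2. If $\mathbf x$ uses a mechanism $g$ with $j(g)<j$, choose one, put $R$ in slot $(g,j)$, and end the episode.
3. Otherwise, if $\mathbf x$ uses a mechanism $g$ with $|\rho_g(\mathbf a_g,\hat{\mathbf m}_g-\hat{\mathbf m})|>8\epsilon_j$, choose one. Run a level-$j$ audit of $g$ on $R$ and the highest-level anchor of $g$, and end the episode.

We call the process that runs episodes one after another the *learner*. When it is waiting for feedback, or no triple is feasible, it plays arbitrarily. Such rounds are *idle*.

### C. Change Detection

The policy *restarts* if some record $R$ has a run of $n$ observed replays whose average $\bar{\mathbf y}$ satisfies

$$
\|\bar{\mathbf y}-\hat{\mathbf m}_R\|_\infty>\epsilon_{j_R}+\sqrt{\iota/n}. \tag{5}
$$

Restarts divide time into *epochs*. Let $\tau_t\ge1$ be the position of round $t$ within its epoch. To notice changes in mechanisms that the learner does not use, the policy visits the $H$ slots cyclically, one per round, and replays anchors in bursts of random length.

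**Algorithm 1: Anchor-SEM.** In each round $t$:

1. If (5) holds, start a new epoch. Discard all records, reservations, pending feedback, and the current episode. Keep the sets $\mathcal A_g$.
2. Let the learner process the available feedback.
3. If the visited slot $(g,j)$ holds an anchor, draw $\nu_t\in\{0,\dots,n_j\}$ with
$$
\mathbb P(\nu_t\ge n)=\min\Big\{1,\sqrt{H/(n\tau_t)}\Big\},\qquad1\le n\le n_j. \tag{6}
$$
Reserve the next $\nu_t$ visits of this slot, starting with the present one.
4. If the present visit is reserved, replay the anchor. Otherwise, give the round to the learner.

## IV. Theoretical Analysis

The notation $\tilde O$ hides a universal constant and a fixed power of $\log(NKT)$.

**Theorem 1.** *Under (A1)–(A3), and without knowledge of $\Upsilon$, Anchor-SEM satisfies*

$$
\mathcal R_T\le\tilde O\Big((1+B)\,W\sqrt{NK(pd+\Upsilon)\,T}\;+\;(D+1)\,NK(p+\Upsilon)\,\Delta_{\max}\Big).
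$$

*Proof.* See Appendix B.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let $N\ge16$, $K\ge1$, $1\le d\le p\le N-1$, $B\ge1$, $W>0$, $\Upsilon\ge0$, and $T\ge NK(pd+\Upsilon)$. There are $\mathcal X$, $\mathbf c$, and candidate sets for which every policy has*

$$
\mathcal R_T\ge c_0W\sqrt{NK(pd+\Upsilon)\,T}
$$

*on some instance that satisfies (A1)–(A3) and has at most $\Upsilon$ changes. This holds with $D=0$, $\Delta_{\max}\le W$, an acyclic graph with known ordering, and independent Gaussian noise.*

*Proof.* See Appendix C.

Suppose that $B\ge1$ is a constant and $\Delta_{\max}=O(W)$. Then the two bounds match up to logarithmic factors for all $T\ge(D+1)^2NK(pd+\Upsilon)$. This has three consequences.

* Up to $pd$ changes leave the order of the stationary minimax regret unchanged. Beyond that number, the order is that of a problem without edges.
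* Hidden confounders and cycles do not increase the minimax rate.
* The rate is $W\sqrt{NK(d^2+\Upsilon)T}$ for a known graph and $W\sqrt{NK(Nd+\Upsilon)T}$ for an unknown one. Knowing the graph is thus worth a factor $\sqrt{N/d}$ when $\Upsilon=0$, and at most logarithmic factors when $\Upsilon\ge Nd$.

## V. Conclusion

We determined, up to logarithmic factors, the minimax regret of linear causal bandits with a fixed unknown graph and piecewise-constant input means. The costs of the graph and of the changes add, even when the graph is cyclic, confounded, and not identifiable.

The rate is a worst case over decision sets and noise laws, and special cases such as the error-free model of [1] can be easier. We do not claim that the dependence on $B$ or the coefficient of $D$ is optimal. The result is statistical, since maximizing (4) is a nonconvex problem for which we give no efficient algorithm. Efficient implementations and graphs that change occasionally are natural next questions.

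## VI. Appendix

### A. Notations

Let $\bar W=(1+B)W$. For a record $R$, let $v_R$ be the maximum index computed at the start of the episode that created $R$.

A round is *checked* if it is not among the last $D+1$ rounds of its epoch. No run of checked replays satisfies (5), since otherwise the epoch would have ended earlier.

Let $\mathbf m$ be any vector that has the pinned values of $\mathbf x$. For a feasible triple we have $\mathbf c^\top\mathbf m=\mathbf w^\top(\mathbf I-\mathbf A_{\mathbf x})\mathbf m$. Hence

$$
U(\mathbf x,\mathbf A,\mathbf w)-\mathbf c^\top\mathbf m=(1+B)\sum_{i\text{ free}}\Big(\mathbf w[i]\rho_g(\mathbf a_g,\hat{\mathbf m}_g-\mathbf m)+3|\mathbf w[i]|\epsilon_{j(g)}\Big). \tag{7}
$$

Fix $\mathbf a\in\mathcal A_g^0$. A term of (3) is the sum of $s_t\rho_g(\mathbf a,\mathbf m_t(\mathbf x_t))\in[-1,1]$ and a linear combination of the coordinates of $\mathbf y_t-\mathbf m_t(\mathbf x_t)$. The coefficients of this combination have $\ell_1$-norm at most one, so by convexity it is $1$-sub-Gaussian given $s_t$. Therefore the term, centered at its conditional mean before $s_t$ is drawn, is sub-Gaussian with variance proxy $2$. For an audit of planned length $n$, any $\gamma>0$, and either sign,

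$$
\mathbb P\big(\text{the sum of the centered terms exceeds }n\gamma\text{ in that direction}\big)\le e^{-n\gamma^2/4}. \tag{8}
$$

Sums that are cut short are padded with zeros.

### B. Main Results

**Lemma 1.** *There is an event $\mathcal E_1$ of probability at least $1-1/T$ on which:*

* *(a) every run of $n$ replays satisfies $\big\|\frac1n\sum_t(\mathbf y_t-\mathbf m_t(\mathbf x_t))\big\|_\infty\le\sqrt{\iota/n}$;*
* *(b) every completed audit satisfies $|S(\mathbf a_g^*)|\le\sqrt{\iota/n}$ and $|\sum_ts_t|\le\sqrt{\iota n}$;*
* *(c) no true row is deleted, and there are at most $\Upsilon+1$ epochs.*

*Proof.* At most $2T$ records are created. A run is specified by the number of its record, the number of its first replay, and its length. The sub-Gaussian martingale inequality and a union bound show that (a) fails with probability at most $4NT^3e^{-\iota/2}$. By (2), (8), and Hoeffding's inequality, (b) fails with probability at most $4Te^{-\iota/4}$. These probabilities sum to at most $1/T$.

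Part (b) protects the true rows. Suppose that $\boldsymbol\beta_t$ is constant during an epoch. By (a), each of its records $R$ has an estimate within $\epsilon_{j_R}$ of the true mean, and so (5) cannot hold. Every epoch that ends in a restart therefore contains a change. $\square$

For $1\le l\le\Lambda$, call an anchor $R$ *$l$-stale* in round $t$ if $j_R\ge l$ and $\|\hat{\mathbf m}_R-\mathbf m_t(\mathbf x_R)\|_\infty>3\epsilon_l$. Call round $t$ *$l$-stale* if such an anchor is present after step 2 of Algorithm 1. Put

$$
\delta_t=6\sum_{l=1}^\Lambda\epsilon_l\,\mathbb 1\{t\text{ is }l\text{-stale}\}.
$$

**Lemma 2.** *On $\mathcal E_1$, the following hold for every record $R$.*

* *(a) If $R$ is replayed in round $t$, then $\mu_t^*-v_R\le\bar W\delta_t$.*
* *(b) If $R$ has $n$ checked replays, then their sum satisfies $\sum_t[v_R-\mu_t(\mathbf x_R)]\le\bar W\big(26\,n\epsilon_{j_R}+2\sqrt{\iota n}\big)$.*

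*Proof.* (a) Every anchor $R'$ present in round $t$ satisfies

$$
\|\hat{\mathbf m}_{R'}-\mathbf m_t(\mathbf x_{R'})\|_\infty\le3\epsilon_{j_{R'}}+\delta_t. \tag{9}
$$

Indeed, suppose that the left side exceeds $3\epsilon_{j_{R'}}$, and take the smallest $l\ge1$ for which it exceeds $3\epsilon_l$. Then $t$ is $l$-stale, and the left side is at most $6\epsilon_l$. For $l=1$ we use here that it is at most $2$.

The anchors from which $v_R$ was computed are still present in round $t$. Let $\mathbf x^*$ be optimal in round $t$. The triple $(\mathbf x^*,\mathbf A^*,\mathbf w_{\mathbf x^*})$ was feasible when $v_R$ was computed. For those anchors, (2) and (9) give

$$
|\rho_g(\mathbf a_g^*,\hat{\mathbf m}_g-\mathbf m_t(\mathbf x^*))|\le3\epsilon_{j(g)}+\delta_t
$$

for each $g$ used by $\mathbf x^*$. If $j(g)=0$, the same bound follows from (A2). Now (7) yields $v_R\ge\mu_t^*-\bar W\delta_t$.

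(b) Let $\hat{\mathbf m}^{(j)}$ be the level-$j$ estimate in the episode of $R$. Suppose that $j=0$ or that the episode continued beyond level $j$. Then each used mechanism has $j(g)\ge j$ and $|\rho_g(\mathbf a_g,\hat{\mathbf m}_g-\hat{\mathbf m}^{(j)})|\le8\epsilon_j$. By (7),

$$
v_R-\mathbf c^\top\mathbf m\le\bar W\big(11\epsilon_j+\|\mathbf m-\hat{\mathbf m}^{(j)}\|_\infty\big).
$$

A record of level $j\ge1$ is created only if its batch does not satisfy (5). Hence $\|\hat{\mathbf m}^{(j)}-\hat{\mathbf m}^{(j-1)}\|_\infty\le3\epsilon_j$. Applying the last display at level $\max\{j_R-1,0\}$ gives

$$
v_R-\mathbf c^\top\mathbf m\le\bar W\big(25\epsilon_{j_R}+\|\mathbf m-\hat{\mathbf m}_R\|_\infty\big).
$$

Take $\mathbf m$ to be the average of $\mathbf m_t(\mathbf x_R)$ over the checked replays. They form a run that does not satisfy (5). By Lemma 1(a), $\|\mathbf m-\hat{\mathbf m}_R\|_\infty\le\epsilon_{j_R}+2\sqrt{\iota/n}$. Multiplying by $n$ proves the claim. $\square$

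**Lemma 3.** *There is an event $\mathcal E_2$ of probability at least $1-1/T$ such that, on $\mathcal E_1\cap\mathcal E_2$,*

$$
\sum_{t\text{ checked}}\delta_t\le\tilde O\big(\sqrt{M(\Upsilon+1)T}\big).
$$

*Proof.* Fix $l$. A *piece* is a nonempty intersection of an epoch and a segment. On $\mathcal E_1$ there are at most $2\Upsilon+1$ pieces. Within a piece, the means are constant and no anchor is removed. So the $l$-stale rounds form a final interval of the piece. In the first of them, choose an $l$-stale anchor by a fixed rule.

Call a visit of that anchor's slot at a time $t$ in this interval *useful* if the segment contains round $t+Hn_l-1$. Usefulness is determined before $\nu_t$ is drawn. A useful visit is a *hit* if $\nu_t\ge n_l$, which has conditional probability $\pi_t=\min\{1,\sqrt{H/(n_l\tau_t)}\}$.

Consider a hit at time $t$, on $\mathcal E_1$. Unless the epoch ends first, the anchor has a run of $n_l$ replays within $[t,t+(n_l-1)H]$. The average of this run is more than $2\epsilon_l$ from the stored estimate, so the run satisfies (5). Hence the epoch has at most $Hn_l$ checked rounds from $t$ onward.

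Within an epoch, sum $\pi_t$ over the useful visits so far. Since $(1-\pi)e^\pi\le1$, the process $\mathbb 1\{\text{no hit so far}\}\exp(\sum\pi_t)$ is a supermartingale. By Ville's inequality, the sum over the useful visits that precede every hit exceeds $\iota$ with probability at most $e^{-\iota}$. Let $\mathcal E_2$ be the event that this happens for no epoch and no $l$. Its complement has probability at most $\Lambda Te^{-\iota}\le1/T$.

A useful visit that is not a hit has $\pi_t<1$. Thus, on $\mathcal E_2$, an epoch of length $\tau$ has at most $\iota\sqrt{n_l\tau/H}$ useful visits that precede every hit.

Now take the checked $l$-stale rounds of a piece. Remove the last $Hn_l$ rounds of the segment, and the rounds from the epoch's first hit onward. The remainder is an interval in which each visit of the chosen slot is useful and precedes every hit. If it contains $V$ such visits, its length is at most $H(V+1)$. The total number of checked $l$-stale rounds is therefore at most

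$$
\min\{T,\,3(2\Upsilon+1)Hn_l\}+\sum_{\text{epochs}}\iota\sqrt{Hn_l\tau}\;\le\;(3+\iota)\sqrt{Hn_l(\Upsilon+1)T}.
$$

Multiply by $6\epsilon_l=6\sqrt{\iota/n_l}$ and sum over $l$. $\square$

The next lemma shows that the graph is paid for once. The difficulty is that changes and restarts tend to interrupt the long audits, and the rare long audits are the ones that remove slightly wrong rows.

**Lemma 4.** *The total number $N_{\rm aud}$ of audits satisfies $\mathbb E N_{\rm aud}=O\big(MJ+Z_{\max}(\Upsilon+1)\big)$.*

*Proof.* Call an audit *intact* if it reaches its deletion step and $\boldsymbol\beta_t$ is constant from the round in which it starts until its last replay. Let $\mathcal F$ be the history just before $Z$ is drawn. Call the audit *safe* if $\mathbb P(\text{intact}\mid\mathcal F,Z=z)\ge1/2$ for every possible $z$. Safety is determined by $\mathcal F$ and the fixed instance.

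*Step 1: audits that are not safe or not intact.* Each change and each end of an epoch spoils at most one audit. By Lemma 1, the expected number of epochs is at most $\Upsilon+2$. So the expected number of audits that are not intact is at most $2\Upsilon+2$.

Each value of $Z$ has probability at least $1/Z_{\max}$. An unsafe audit therefore fails to be intact with conditional probability at least $1/(2Z_{\max})$. It follows that the expected number of unsafe audits is at most $2Z_{\max}(2\Upsilon+2)$.

It remains to count the audits that are both safe and intact. We call them *regular*.

*Step 2: one safe audit.* Consider a safe level-$j$ audit of $g$ on $R,R'$ that starts in round $t$. Define

$$
Q(\mathbf a)=\tfrac12\rho_g\big(\mathbf a,\mathbf m_t(\mathbf x_R)-\mathbf m_t(\mathbf x_{R'})\big),\qquad u(\mathbf a)=Q(\mathbf a)^2/\epsilon_j^2.
$$

Until the inputs change, each term of (3) has conditional mean $Q(\mathbf a)$. Say that $\mathbf a$ *passes* if $|S(\mathbf a)|\le2\sqrt{\iota/n}$. Fix $\mathbf a$, write $u=u(\mathbf a)$, and put $\bar u=u\,\mathbb 1\{\kappa Z_{\max}u\ge16\}$. We claim that

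$$
\mathbb P(\mathbf a\text{ passes}\mid\mathcal F,\text{ intact})\le e^{-\kappa\bar u/128}. \tag{10}
$$

If $Z=z$ and $\kappa zu\ge16$, then $|Q(\mathbf a)|\ge4\sqrt{\iota/n}$. Applying (8) with $\gamma=|Q(\mathbf a)|/2$, and using $\iota\ge2$, we obtain

$$
\mathbb P(\text{intact and }\mathbf a\text{ passes}\mid\mathcal F,Z=z)\le e^{-\kappa zu/8}. \tag{11}
$$

There are three cases.

* If $\kappa u\ge16$, then (11) holds for every $z$. By safety, the left side of (10) is at most $2e^{-\kappa u/8}\le e^{-\kappa u/16}$.
* If $16/Z_{\max}\le\kappa u<16$, then $\kappa Zu\ge16$ has probability at least $\kappa u/32$. For each such value of $Z$, the audit is intact and $\mathbf a$ does not pass with probability at least $1/2-e^{-2}\ge1/4$. The left side of (10) is thus at most $1-\kappa u/128$.
* Otherwise $\bar u=0$, and there is nothing to prove.

*Step 3: all surviving rows.* Fix $g$ and $\mathbf a$. Associate with each regular audit of $g$ the factor $e^{\kappa\bar u/128}\mathbb 1\{\mathbf a\text{ passes}\}$, and with each other audit the factor $1$. By (10), the running product is a nonnegative supermartingale. By Ville's inequality, except with probability $e^{-\kappa/128}$, the following holds at all times: if $\mathbf a$ has passed all regular audits of $g$ so far, then $\sum\bar u\le1$ over these audits.

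By the volume bound on each support, $\mathcal A_g^0$ has an $\ell_1$-net of radius $(1+B)/(2T)$ with at most $p^d(1+4T)^d$ points. Let $\mathcal E_3$ be the event that the preceding statement holds for all $g$ and all net points. The choice of $\kappa$ gives $\mathbb P(\mathcal E_3)\ge1-1/T$.

Work on $\mathcal E_1\cap\mathcal E_3$. Suppose that $\mathbf a$ survives the first $r\le J$ regular audits of $g$, and let $\mathbf a'$ be a nearest net point. Every replay has $\|\mathbf y_t\|_\infty\le1+\sqrt\iota\le2\sqrt\iota$. Hence $|S(\mathbf a)-S(\mathbf a')|\le\sqrt\iota/T\le\sqrt{\iota/n}$, and $\mathbf a'$ passes these audits. Since $u-\bar u\le16/(\kappa Z_{\max})\le1/J$, we have $\sum u(\mathbf a')\le2$.

Moreover, $|Q(\mathbf a)-Q(\mathbf a')|\le1/(2T)$ in each audit, and $\sum\epsilon_j^{-2}\le T/\iota$ over completed audits. The triangle inequality in $\mathbb R^r$ gives

$$
\sum_{e=1}^ru_e(\mathbf a)\le(\sqrt2+1/2)^2\le4, \tag{12}
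$$

where $e$ numbers the regular audits of $g$.

*Step 4: each regular audit makes progress.* Let $\mathbf a_e$ be the row whose residual triggered the $e$-th regular audit. By Lemma 1(b), each of $R$ and $R'$ is replayed at least $n/4\ge n_j$ times during this audit.

Take a run of $n_j$ replays of either record within the time span of the audit. It does not satisfy (5), because the audit reaches its deletion step. Both records have level at least $j$. By Lemma 1(a), both stored estimates are thus within $3\epsilon_j$ of the current means. The triggering residual exceeds $8\epsilon_j$, so $|Q(\mathbf a_e)|>\epsilon_j$. That is, $u_e(\mathbf a_e)>1$.

For $g=(i,k)$, restrict vectors to the coordinates $\mathcal P_i$ and define

$$
\boldsymbol\psi(\mathbf a)=\frac{\mathbf a_g^*-\mathbf a}{2(1+B)},\qquad
\boldsymbol\phi_e=\frac{\mathbf m_t(\mathbf x_R)-\mathbf m_t(\mathbf x_{R'})}{\epsilon_j},\qquad
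\mathbf V_e=\mathbf I+\sum_{e'<e}\boldsymbol\phi_{e'}\boldsymbol\phi_{e'}^\top .
$$

By (2), $u_e(\mathbf a)=\langle\boldsymbol\psi(\mathbf a),\boldsymbol\phi_e\rangle^2$. The vector $\boldsymbol\psi(\mathbf a)$ does not depend on the segment, and its norm is at most one.

The row $\mathbf a_e$ survived all earlier audits. For $e\le J$, (12) therefore gives $\boldsymbol\psi(\mathbf a_e)^\top\mathbf V_e\boldsymbol\psi(\mathbf a_e)\le5$. By the Cauchy–Schwarz inequality, $\boldsymbol\phi_e^\top\mathbf V_e^{-1}\boldsymbol\phi_e>1/5$, and so $\det\mathbf V_{e+1}>\frac65\det\mathbf V_e$.

On the other hand, $\sum_e\|\boldsymbol\phi_e\|_2^2\le4|\mathcal P_i|T/\iota$, so $\det\mathbf V_{e+1}\le(1+2T)^p<(6/5)^J$. Each mechanism thus has fewer than $J$ regular audits on $\mathcal E_1\cap\mathcal E_3$. Outside this event there are at most $T$ audits, which adds at most $2$ to the expectation. Together with Step 1, this proves the lemma. $\square$

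#### Proof of Theorem 1

Let $N_{\rm ep}$ and $N_{\rm rec}$ be the numbers of epochs and records. An episode ends by filling a slot, with an audit, or with its epoch. It creates at most $\Lambda+1$ records. Hence

$$
N_{\rm rec}\le(\Lambda+1)\big[(H+1)N_{\rm ep}+N_{\rm aud}\big].
$$

We have $\mathbb EN_{\rm ep}\le\Upsilon+2$, $\kappa=\tilde O(d)$, $J=\tilde O(p)$, and $\kappa Z_{\max}\le\kappa+32J=\tilde O(M)$. Lemma 4 gives

$$
\mathbb EN_{\rm rec}=\tilde O\big(M(p+\Upsilon)\big),\qquad \kappa\,\mathbb EN_{\rm aud}=\tilde O\big(M(pd+\Upsilon)\big). \tag{13}
$$

The complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most $2\Delta_{\max}$ to the regret. On $\mathcal E_1$ a feasible triple always exists, and each batch or audit is followed by at most $D$ idle rounds. There are at most $N_{\rm rec}$ batches and at most $N_{\rm rec}$ audits. Each epoch has at most $D+1$ unchecked rounds. Idle and unchecked rounds thus contribute $\tilde O\big((D+1)M(p+\Upsilon)\Delta_{\max}\big)$.

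Every other round is a checked replay. Give a replay of $R$ the *weight* $\epsilon_{j_R}$, and let $\Sigma$ be the total weight of all replays. By Lemmas 2 and 3 and the Cauchy–Schwarz inequality, the regret of the checked replays on $\mathcal E_1\cap\mathcal E_2$ is at most

$$
\bar W\Big(\tilde O\big(\sqrt{M(\Upsilon+1)T}\big)+2\sqrt{\iota N_{\rm rec}T}+26\,\Sigma\Big). \tag{14}
$$

We bound the three parts of $\Sigma$.

*Batches.* If $n\le n_j$ rounds of a level-$j$ batch are played, their weight is $n\epsilon_{j-1}\le2\sqrt{\iota n}$. The total is at most $2\sqrt{\iota N_{\rm rec}T}$.

*Reserved visits.* By (6), the visits reserved in round $t$ have conditional expected weight at most

$$
\epsilon_j\sum_{n\le n_j}\sqrt{H/(n\tau_t)}\le2\sqrt{\iota H/\tau_t}.
$$

Since $\sum_t\tau_t^{-1/2}\le2\sqrt{N_{\rm ep}T}$, the expected total is at most $4\sqrt{\iota H(\Upsilon+2)T}$.

*Audits.* Let $n'$ be the number of rounds that are actually played among the first $\kappa n_j$ rounds of a level-$j$ audit. The weight of the audit is at most $Zn'\epsilon_j\le Z\sqrt{\kappa\iota n'}$. The value of $Z$ has no effect until these first rounds are over, so $Z$ and $n'$ are conditionally independent given the history at the start of the audit. Also $\mathbb EZ=1+\frac12\log_2Z_{\max}$, and $\sum n'\le T$ over all audits. The expected total is therefore at most

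$$
\mathbb EZ\cdot\sqrt{\kappa\iota T\,\mathbb EN_{\rm aud}}.
$$

By (13) and Jensen's inequality, the expectation of (14) is $\tilde O\big(\bar W\sqrt{M(pd+\Upsilon)T}\big)$. $\blacksquare$

### C. Lower Bound

We begin with the classical hidden-arm argument [18].

**Lemma 5.** *Consider $G\ge4$ unit-variance Gaussian arms and $n$ rounds. A uniformly random arm has mean $\varepsilon=\frac12\sqrt{G/n}$, and the others have mean zero. Every policy has expected regret at least $\frac14\sqrt{Gn}$.*

*Proof.* Let $P_0$ be the law of the interaction when all means are zero, and $P_h$ the law when arm $h$ is raised. The average of $\mathrm{KL}(P_0\|P_h)$ over $h$ is $n\varepsilon^2/(2G)=1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The raised arm is thus played at most $n/G+n/4\le n/2$ times in expectation. $\square$

For $q\ge2$, let $\Omega=[q]^b$ and $L=b\log q$. For words $z,u\in\Omega$, let $\operatorname{ag}(z,u)$ be the number of positions at which they agree. A *quadratic* is a polynomial of degree at most two in the $bq$ indicators $\mathbb 1\{u_h=a\}$. We write $u\sim\mathcal C$ for a uniform entry of a list $\mathcal C$.

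**Lemma 6.** *There is a universal $b_0$ such that, for $b\ge b_0$ and $q\ge2$, some list $\mathcal C$ of words has the following properties.*

* *(a) With probability at least $9/10$, a word $u\sim\Omega$ satisfies $\operatorname{ag}(z,u)<3b/4$ for all $z\in\mathcal C$.*
* *(b) Every quadratic $f$ satisfies $|\mathbb P_{u\sim\mathcal C}(f(u)>0)-\mathbb P_{u\sim\Omega}(f(u)>0)|\le e^{-L/40}$.*

*Proof.* Draw $\lceil e^{L/10}\rceil$ independent uniform words. For each fixed $z$,

$$
\mathbb E_{u\sim\Omega}\,q^{\operatorname{ag}(z,u)}=(2-1/q)^b\le q^{3b/5}.
$$

By Markov's inequality, $\operatorname{ag}(z,u)\ge3b/4$ has probability at most $e^{-3L/20}$. A union bound over the list gives at most $2e^{-L/20}$, which proves (a) for large $b_0$.

The quadratics form a vector space of dimension at most $V=(bq+1)^2$. The sets $\{f>0\}$ therefore have VC dimension at most $V$, and by Sauer's lemma there are at most $(q^b+1)^V$ of them [22, Ch. 13]. By Hoeffding's inequality, (b) fails with probability at most $2(q^b+1)^V\exp(-2q^{b/20})$. For large $b_0$, this is less than one for all $q\ge2$. $\square$

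By (a), a typical word is far from $\mathcal C$. Nevertheless, it is hard to tell such a word from an entry of $\mathcal C$.

**Lemma 7.** *Let $\gamma=1/3200$ and let $b_0$ be large enough. A randomized procedure makes at most $n$ adaptive queries $z\in\Omega$. Each returns $\varepsilon\operatorname{ag}(z,u)$ plus independent standard Gaussian noise. If $n\varepsilon^2\le\gamma^2q$, then the laws $P_\Omega$ and $P_{\mathcal C}$ of its transcript under $u\sim\Omega$ and $u\sim\mathcal C$ satisfy $\mathrm{TV}(P_\Omega,P_{\mathcal C})\le1/10$.*

*Proof.* Let $O$ be the transcript, including the internal randomness. We first bound the mutual information $I(u;O)$ for $u\sim\Omega$.

Fix a position $h$ and the other letters $u_{-h}$. Let $P^0$ be the law of $O$ when position $h$ is omitted from the agreement count. Then

$$
\mathrm{KL}(P^0\|P_u)=\frac{\varepsilon^2}2\,\mathbb E^0\big[\text{number of queries with }z_h=u_h\big].
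$$

Its average over $u_h$ is at most $n\varepsilon^2/(2q)\le\gamma^2/2$. So the average of $\mathrm{TV}(P^0,P_u)$ is at most $\gamma/2$. By the triangle inequality, the joint law of $(u_h,O)$ is within $\gamma$ of the product of its marginals. Equivalently, the posterior of $u_h$ has expected distance at most $\gamma$ from uniform.

Every distribution $\pi$ on $[q]$ satisfies $\mathrm{KL}(\pi\|\mathrm{unif})\le2\log q\cdot\mathrm{TV}(\pi,\mathrm{unif})$. This follows from $x\log x\le(x-1)_+\frac{q\log q}{q-1}$ on $[0,q]$, applied to $x=q\pi(a)$. Since the letters are independent,

$$
I(u;O)\le\sum_{h=1}^bI(u_h;O\mid u_{-h})\le2\gamma L.
$$

Let $\Gamma(u,O)=\frac{dP_u}{dP_\Omega}(O)$ and $\lambda=e^{L/80}$. Under the joint law with $u\sim\Omega$, we have $\mathbb E\log\Gamma=I(u;O)$. The negative part of $\log\Gamma$ has mean at most one, since $x\log(1/x)\le1$. Markov's inequality gives

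$$
\mathbb P(\Gamma>\lambda)\le160\gamma+80/L. \tag{15}
$$

For each fixed transcript, $\log\Gamma(\cdot,O)$ is a quadratic, because the noise is Gaussian. Integrating Lemma 6(b) over the level sets of $\min\{\Gamma,\lambda\}$ gives

$$
\frac{dP_{\mathcal C}}{dP_\Omega}(O)=\mathbb E_{u\sim\mathcal C}\Gamma\ge\mathbb E_{u\sim\Omega}\min\{\Gamma,\lambda\}-\lambda e^{-L/40}\ge1-\mathbb E_{u\sim\Omega}\big[\Gamma\,\mathbb 1\{\Gamma>\lambda\}\big]-e^{-L/80}.
$$

Since $\mathrm{TV}(P_\Omega,P_{\mathcal C})=\mathbb E_{P_\Omega}(1-dP_{\mathcal C}/dP_\Omega)_+$, (15) yields

$$
\mathrm{TV}(P_\Omega,P_{\mathcal C})\le\frac1{20}+\frac{80}L+e^{-L/80}.
$$

This is at most $1/10$ for large $b_0$. $\square$

#### Proof of Theorem 2

We prove lower bounds of order $W\sqrt{NK(\Upsilon+1)T}$ and $W\sqrt{NKpdT}$. The larger of the two gives the theorem.

In every construction, each decision vector leaves exactly one node free. That node has no children, has payoff coefficient $W$, and has standard Gaussian noise. Its mean and the $\ell_1$-norm of its row lie in $[0,1]$, and pinned nodes contribute no payoff. Hence (A1)–(A3) hold and $\Delta_{\max}\le W$.

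*The cost of the changes.* Take no edges and $\mathbf c=W\mathbf 1$. For each mechanism, include the decision vector that uses it and pins all other nodes to zero. Form $\Upsilon+1$ periods of length $n=\lfloor T/(\Upsilon+1)\rfloor\ge NK$, and extend the last one to the horizon. In each period, give an independent uniform mechanism the input mean $\frac12\sqrt{NK/n}$, and give the others mean zero. Applying Lemma 5 in each period bounds the average regret below by

$$
\frac W4(\Upsilon+1)\sqrt{NKn}\ge\frac W6\sqrt{NK(\Upsilon+1)T}.
$$

*The cost of the graph.* Now set $\boldsymbol\beta_t=\mathbf 0$. Declare $p'=\min\{p,\lfloor N/2\rfloor\}\ge p/2$ nodes to be *sources*, with payoff coefficient zero and no parents. The others are *sinks*, with coefficient $W$ and with the sources as candidate parents. The sinks have $G$ mechanisms in total, where $NK\ge G\ge NK/2\ge8$. Put $b=\min\{d,\lfloor p'/2\rfloor\}$.

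Suppose first that $b<b_0$. Then $d<4b_0$. For each pair of a source and a sink mechanism, include the decision vector that uses the mechanism, pins the source to one, and pins the rest to zero. Give one uniformly random pair an edge of weight $\frac12\sqrt{Gp'/T}$. Lemma 5 gives regret at least $\frac W4\sqrt{Gp'T}$, which suffices because $d$ is bounded.

Suppose now that $b\ge b_0$. Let $q=\lfloor p'/b\rfloor\ge2$. Then $b\ge d/6$ and $bq\ge p/4$, so $pd/24\le b^2q\le pd$. Label $bq$ of the sources by $[b]\times[q]$, take $\mathcal C$ from Lemma 6, and set

$$
\varepsilon=\frac\gamma2\sqrt{qG/T}.
$$

The assumption on $T$ gives $\varepsilon b\le1$.

Each sink mechanism $g$ has a hidden word $u^g$. Its parents are the sources $(h,u^g_h)$, $h\in[b]$, each with weight $\varepsilon$. For $z\in\mathcal C$, the decision vector $(g,z)$ uses $g$, pins the sources $(h,z_h)$ to one, and pins the rest to zero. Its only random output has mean $\varepsilon\operatorname{ag}(z,u^g)$.

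Let $\Omega_0$ be the set of words described in Lemma 6(a). Fix a policy, and draw all words independently and uniformly from $\Omega_0$. Some mechanism $g$ is then used at most $T/G$ times in expectation. Let $n=\lfloor4T/G\rfloor\le T/2$, and let $E$ be the event that $g$ is used at most $n$ times. By Markov's inequality, $\mathbb P(E)\ge3/4$.

The event $E$ can be decided with at most $n$ queries to $u^g$. One simulates the policy and the other mechanisms, and stops if the policy requests $g$ for the $(n+1)$-th time.

Change the law of $u^g$ from uniform on $\Omega_0$ to uniform on $\Omega$. By Lemma 6(a), this alters $\mathbb P(E)$ by at most $1/10$. Then change it to $u^g\sim\mathcal C$. Since $n\varepsilon^2\le\gamma^2q$, Lemma 7 shows that this alters $\mathbb P(E)$ by at most another $1/10$. Under the final law, $\mathbb P(E)\ge1/2$.

Under that law, $(g,u^g)$ belongs to $\mathcal X$ and has mean payoff $W\varepsilon b$. Every decision vector that uses another mechanism has mean payoff below $\frac34W\varepsilon b$. The average regret is therefore at least

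$$
\frac12\cdot\frac T2\cdot\frac{W\varepsilon b}4=\frac\gamma{32}W\sqrt{b^2qGT}\ge\frac{\gamma}{32\sqrt{48}}\,W\sqrt{NKpd\,T}.
$$

In each construction, some instance has regret at least the average. $\blacksquare$
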